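# ON THE APPROXIMATE MINIMIZATION OF INTEGRAL FUNCTIONALS WITH RANDOM NODES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

To minimize an integral $f(u)=\int g(x,u,\nabla u)\,dx$ numerically, one replaces it by finite sums $f_n$ and must then show that their minimizers approach those of $f$. Daniel [7, Theorems 2.1 and 3.1] proved this for lower semicontinuous functionals, under compactness or growth conditions, provided the discretization is *consistent* with $f$. The fundamental theorem of Γ-convergence [6] has a hypothesis of the same kind. Consistency must be verified for each $f$. In Daniel's one-dimensional example [7, Theorem 4.1] the verification uses a $C^1$ minimizer and a continuity estimate for $g$. Consistency can fail even for smooth $g$, since the infimum over Lipschitz functions may exceed the minimum (the Lavrentiev phenomenon).

Two main remedies have been developed. The methods of [4, 5, 15, 18] reach singular minimizers in a double limit, in which a regularization parameter is balanced against the mesh in a way that depends on the problem. Ortner [19] obtained a single limit for convex integrands of the gradient alone. The closest result to ours is that of Balci, Ortner and Storn [2]. They obtain a single limit for convex integrands $\phi(x,\xi)$ with polynomial upper growth, if the quadrature points satisfy a condition adapted to $\phi$.

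We show that, with random quadrature nodes, one discretization chosen without knowledge of $g$ serves for a whole class of integrands. These need only be Borel, bounded below, and lower semicontinuous in $(u,\nabla u)$, with $f$ finite somewhere. No consistency hypothesis, upper growth bound or regularity of minimizers is required. Convergence is almost sure.

* Theorem 2.1 gives such a discretization over a compact set on which the arguments of $g$ are bounded in $L^1$. It converges whenever $f$ is lower semicontinuous in a strengthened, "closed" sense.
* Theorem 3.1 gives one for Dirichlet problems in $W^{1,p}$, $1<p<\infty$, on polyhedral domains. It converges for all coercive, closed $W^{1,p}$-quasiconvex integrands. Its mesh sizes come from a compactness argument.
* Theorem 3.2 gives an explicit one for polyconvex integrands that are coercive in their minors. It covers the integrands of [2] with no condition on the quadrature, and three-dimensional elasticity with Ball's exponents [3]. Theorem 4.1 is a simpler version in one variable.
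* Theorem 4.2 shows that randomness is necessary. Every deterministic method that inspects $g$ at finitely many nodes per step fails for some smooth, coercive integrand in one variable, strictly convex in the derivative. Theorem 4.3 shows that ordinary lower semicontinuity does not suffice, even with random nodes.

Unlike Daniel's theorems, ours concern integral functionals only. They give convergence of the discrete minima and minimizers, with no rate. They do not give convergence of $f$ evaluated at the computed functions, which a Lavrentiev gap rules out when those functions are Lipschitz.

Several ideas are borrowed. Separating the value of a function from its derivative is due to Ball and Knowles [4]. Sampled problems with one free unknown per node occur in the allocation theory of Artstein and Hart [1], and nodal data are compared with functions through measures on graphs in [10]. Closed quasiconvexity is due to Pedregal [20]; see also Kristensen [14]. The constraints in Theorem 3.2 are the identities defining Cartesian maps [11]. Related linear constraints define the occupation measure relaxations, which by themselves can leave a gap [9].

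## 2. MINIMIZATION OVER W-COMPACT SETS

Let $\Omega\subset\mathbb R^d$ be bounded and open, of measure one for convenience, and let $Z$ be a Euclidean space. Let $E$ be a normed space with a second Hausdorff topology W. Compactness and semicontinuity for W are meant sequentially. To each $u\in E$ let there correspond a Borel function $Ju:\Omega\to Z$; the model is $Ju=(u,\nabla u)$.

A *Lagrangian* is a Borel function $g:\Omega\times Z\to(-\infty,\infty]$, bounded below, such that each $g(x,\cdot)$ is lower semicontinuous. We put
$$f(u)=\int_\Omega g(x,Ju(x))\,dx .$$
The *nodes* $x_1,x_2,\dots$ are independent and uniformly distributed in $\Omega$. "Almost surely" means for all node sequences outside a null set, which may depend on $g$. Throughout, $\delta_n=1/\log(n+1)$.

**Definition 2.1** A *sampled discretization* consists of sets $B_n$ and mappings $p_n:B_n\to E$, $J_n:B_n\to Z^n$. These may depend on $x_1,\dots,x_n$, but not on $g$. If $J_nu_n=(z_1,\dots,z_n)$, we put
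$$f_n(u_n)=\frac1n\sum_{i=1}^n g(x_i,z_i).$$

**Definition 2.2** The discretization *converges for $g$ over* $B\subset E$ if $f$ has a finite minimum on $B$ and the following holds almost surely. The sets $B_n$ are nonempty for large $n$, and whenever $\hat u_n\in B_n$ and $f_n(\hat u_n)\le\inf_{B_n}f_n+\varepsilon_n$ with $\varepsilon_n\to0$,

1) $f_n(\hat u_n)\to\min_B f$;

2) every subsequence of $p_n\hat u_n$ has a further subsequence that W-converges to a minimizer of $f$ on $B$.

In particular, $p_n\hat u_n$ W-converges to the minimizer if that is unique.

We compare functions and nodal data through probability measures on $\Omega\times Z$. For $u\in E$, let $[u]$ be the image of Lebesgue measure under $x\mapsto(x,Ju(x))$. For $z\in Z^n$, let $[z]$ give mass $1/n$ to each $(x_i,z_i)$. For $u_n\in B_n$ we write $[u_n]=[J_nu_n]$.

Convergence of measures is tested against bounded continuous functions. It is metrized by
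$$\rho(\nu,\nu')=\sum_{j\ge1}2^{-j}\Big|\int\varphi_j\,d\nu-\int\varphi_j\,d\nu'\Big|$$
for a suitable fixed sequence of continuous functions with $|\varphi_j|\le1$. By Prokhorov's theorem, a family with tight $\Omega$-marginals and bounded $\int|z|\,d\nu$ is relatively compact. Almost surely the empirical measures of the nodes converge to Lebesgue measure, and so are tight.

**Definition 2.3** We call $(u,\nu)$ a *limit pair* of $B$ if $u\in B$ and some sequence $u^j\in B$ W-converges to $u$ with $[u^j]\to\nu$. The functional $f$ is *closed W-lower semicontinuous* on $B$ if every limit pair satisfies
$$f(u)\le\int g\,d\nu. \tag{2.1}$$

**Remark.** Suppose $J(B)$ is bounded in $L^1$. For bounded continuous $g$, this property is then ordinary W-lower semicontinuity. In the Sobolev setting it follows from Jensen's inequality when $g$ is convex in the gradient.

Consistency will be replaced by two conditions that do not involve $g$.

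**Definition 2.4** Let $\mathcal P$ be a set of pairs $(u,\nu)$ with $u\in B$, and let $\psi\ge0$ be continuous on $Z$. A sampled discretization is *faithful* to $(B,\mathcal P)$ with gauge $\psi$ if:

1) for each $u\in B$ with $\int\psi(Ju)\,dx<\infty$, almost surely, for all large $n$ some $r_nu\in B_n$ has $J_nr_nu=(Ju(x_1),\dots,Ju(x_n))$;

2) almost surely, every sequence $u_n\in B_n$, defined for infinitely many $n$ and with $\int\psi\,d[u_n]$ bounded, has a subsequence along which $p_nu_n$ W-converges to some $u$ and $[u_n]\to\nu$, with $(u,\nu)\in\mathcal P$.

**Proposition 2.1** Let $y_1,y_2,\dots$ be independent with law $\nu$, and let $\Lambda\in L^q(\nu)$, $q>1$. For each $n$ let $\Phi_n$ be a nonrandom family of $O(n)$ measurable functions with $|\varphi|\le\Lambda$. Then almost surely
$$\max_{\varphi\in\Phi_n}\Big|\frac1n\sum_{i=1}^n\varphi(y_i)-\int\varphi\,d\nu\Big|=O(n^{-\gamma}),\qquad \gamma=\min\Big(\frac18,\frac{q-1}4\Big).$$

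*Proof.* Split $\varphi$ according as $\Lambda\le n^{1/4}$ or not. By Hoeffding's inequality, the first part deviates from its mean by more than $n^{-1/8}$ with probability at most $2\exp(-n^{1/4}/2)$. These probabilities are summable over $\varphi\in\Phi_n$ and $n$, so the Borel–Cantelli lemma applies. The second part is bounded by $n^{-(q-1)/4}\Lambda^q$, and the sample means of $\Lambda^q$ are almost surely bounded. Q.E.D.

For a measure $\nu$ on $\Omega\times Z$, the choice $\Phi_n=\{\varphi_1,\dots,\varphi_n\}$ shows that the empirical measures $\nu_n$ satisfy
$$\rho(\nu_n,\nu)=o(\delta_n)\quad\text{almost surely.} \tag{2.2}$$

**Proposition 2.2** Let $g$ be a Lagrangian. Almost surely, whenever $z^n\in Z^n$ and $[z^n]\to\nu$ along a subsequence, we have along that subsequence
$$\int g\,d\nu\le\liminf\int g\,d[z^n].$$

*Proof.* We may assume $g\ge0$. By the Scorza-Dragoni theorem for normal integrands [8, Ch. VIII, §1], there are compact sets $A_k\subset\Omega$ with $|\Omega\setminus A_k|\le k^{-2}$ such that $g$ is jointly lower semicontinuous on $A_k\times Z$. Almost surely, for every $k$, the proportion of nodes outside $A_k$ tends to $|\Omega\setminus A_k|$. This event does not involve the $z^n$.

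Let $g_k=\min(g,k)$ on $A_k\times Z$, and $g_k=k$ elsewhere. Then $g_k$ is bounded and lower semicontinuous, and
$$\min(g,k)\le g_k\le g+k\,1_{\Omega\setminus A_k}.$$
Therefore
$$\liminf\int g\,d[z^n]\ge\int g_k\,d\nu-\frac1k\ge\int\min(g,k)\,d\nu-\frac1k .$$
Let $k\to\infty$. Q.E.D.

**Proposition 2.3** Let a discretization be faithful to $(B,\mathcal P)$ with gauge $\psi$. Let $g$ be a Lagrangian with $g\ge b\psi-a$ for some $a$ and $b>0$. If $f$ is finite somewhere on $B$ and (2.1) holds on $\mathcal P$, then the discretization converges for $g$ over $B$.

*Proof.* Fix a minimizing sequence $u^j\in B$ with finite values. By condition 1) and the strong law of large numbers, almost surely $f_n(r_nu^j)\to f(u^j)$ for every $j$. Hence $\limsup f_n(\hat u_n)\le\inf_Bf$, and $\int\psi\,d[\hat u_n]$ is bounded for large $n$.

From any subsequence, condition 2) extracts a further one with limit $(u,\nu)\in\mathcal P$. Along it, Proposition 2.2 gives
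$$\inf_Bf\le f(u)\le\int g\,d\nu\le\liminf f_n(\hat u_n)\le\limsup f_n(\hat u_n)\le\inf_Bf .$$
Equality holds throughout, which proves all the assertions. Q.E.D.

We come to the counterpart of Daniel's fundamental theorem.

**Theorem 2.1** Let $B\ne\emptyset$ be W-compact, with $\sup_{u\in B}\int|Ju|\,dx<\infty$. There is a sampled discretization with $B_n\subset Z^n$ and $p_nB_n\subset B$ such that, for every Lagrangian $g$:

a) if $f$ is closed W-lower semicontinuous on $B$ and finite somewhere on $B$, the discretization converges for $g$ over $B$;

b) in every case, almost surely,
$$\lim_{n\to\infty}\ \inf_{B_n}f_n=\inf\Big\{\int g\,d\nu:\ (u,\nu)\text{ is a limit pair of }B\Big\}.$$

*Proof.* The set $\{[u]:u\in B\}$ is relatively compact. Choose a finite set $S_n\subset B$ such that each $[u]$, $u\in B$, is within $\delta_n$ of some $[w]$, $w\in S_n$. Put
$$B_n=\{z\in Z^n:\ \rho([z],[w])\le2\delta_n\text{ for some }w\in S_n\}.$$
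Let $p_nz$ be such a $w$, and let $J_n$ be the identity.

Take $\psi=0$, and let $\mathcal P$ be the set of limit pairs. Condition 1) of Definition 2.4 follows from (2.2). For condition 2), extract a subsequence along which $p_nu_n$ W-converges and $[p_nu_n]$ converges. Then $[u_n]$ has the same limit as $[p_nu_n]$. Proposition 2.3 now gives a).

In b), the bound on the lower limit follows from condition 2) and Proposition 2.2. For the upper limit, take a limit pair $(u,\nu)$ with $\int g\,d\nu<\infty$. The first marginal of $\nu$ is Lebesgue measure. Hence, on an enlarged probability space, we can choose $z_i$ so that the $(x_i,z_i)$ are independent with law $\nu$.

The measure $\nu$ is within $\delta_n$ of some $[w]$, $w\in S_n$. By (2.2) and the strong law, almost surely $(z_1,\dots,z_n)\in B_n$ for large $n$ and $f_n(z_1,\dots,z_n)\to\int g\,d\nu$. By Fubini's theorem, such $z_i$ exist for almost every node sequence. Apply this to a minimizing sequence of limit pairs. Q.E.D.

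## 3. MINIMIZATION OVER E

We now replace compactness by a growth condition from below, keeping only a boundary condition. Let $\Omega$ be a polyhedral Lipschitz domain, let $1<p<\infty$, and let $E=W^{1,p}(\Omega;\mathbb R^m)$, with W the weak topology. We take $Ju=(u,\nabla u)$, with fixed Borel representatives, and write $z=(v,\xi)$. For a given $\bar u\in E$ let
$$B=\bar u+W_0^{1,p}(\Omega;\mathbb R^m).$$

Fix triangulations $\mathcal T_k$ of $\Omega$ whose simplices have diameter at most $C2^{-k}$ and volume at least $c2^{-kd}$. Let $V_k$ consist of the functions $\bar u+y$, where $y$ is continuous, piecewise affine on $\mathcal T_k$, and zero on $\partial\Omega$. By [21], each $u\in B$ has approximations $w^k\in V_k$ with
$$\|u-w^k\|_{L^1}=O(2^{-k}),\qquad \|u-w^k\|_{W^{1,p}}\to0. \tag{3.1}$$
In both discretizations below, $B_n$ consists of pairs $(w,z)$, with $w$ in some $V_k$ and $z=(v_i,\xi_i)_{i\le n}$. We set $p_n(w,z)=w$ and $J_n(w,z)=z$.

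We use the following theorem of Kinderlehrer and Pedregal [13]. If $(u,\nu)$ is a limit pair of $B$, then
$$\int\varphi\,d\nu=\int_\Omega\int\varphi(x,u(x),\xi)\,d\nu_x(\xi)\,dx \tag{3.2}$$
for Borel $\varphi\ge0$, where almost every $\nu_x$ is a homogeneous $W^{1,p}$ gradient Young measure with mean $\nabla u(x)$.

A lower semicontinuous function of $\xi$, bounded below, is *closed $W^{1,p}$-quasiconvex* if it satisfies Jensen's inequality for all homogeneous $W^{1,p}$ gradient Young measures [14, 20]. Convex functions and quasiconvex functions of growth at most $p$ have this property, and it is preserved by suprema.

**Theorem 3.1** There are integers $k_n$, independent of $g$ and of the nodes, with the following property. Let $B_n$ consist of the $(w,z)\in V_{k_n}\times Z^n$ with
$$\rho([z],[w])\le2\delta_n,\qquad \|\nabla w\|_p^p\le3+\frac1n\sum_{i=1}^n|\xi_i|^p .$$
This discretization converges over $B$ for every Lagrangian $g$ that is closed $W^{1,p}$-quasiconvex in $\xi$, satisfies $g\ge b|\xi|^p-a$ for some $a$ and $b>0$, and has $f$ finite somewhere on $B$.

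*Proof.* For each integer $0\le R\le n$, the measures $[u]$ with $u\in B$ and $\|\nabla u\|_p^p\le R$ form a relatively compact set. Choose a finite $\delta_n/2$-net in each of these sets, and approximate the finitely many functions involved as in (3.1). We obtain $k_n$ such that, whenever $u\in B$ and $\|\nabla u\|_p^p\le R\le n$, some $w\in V_{k_n}$ satisfies
$$\rho([u],[w])\le\delta_n,\qquad\|\nabla w\|_p^p\le R+1 .$$

We check faithfulness with $\psi=|\xi|^p$ and $\mathcal P$ the set of limit pairs. Given $u\in B$, take $R=\lceil\|\nabla u\|_p^p\rceil$, the corresponding $w$, and $z_i=Ju(x_i)$. Almost surely both constraints hold for large $n$, by (2.2) and the strong law. This is condition 1).

For condition 2), the second constraint bounds $w_n=p_nu_n$ in $W^{1,p}$. A subsequence of $w_n$ therefore yields a limit pair $(u,\nu)$, and the first constraint gives $[u_n]\to\nu$.

Finally, (3.2) and Jensen's inequality give (2.1), so Proposition 2.3 applies. Q.E.D.

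The proof does not compute $k_n$. For polyconvex Lagrangians everything can be made explicit.

Fix $1\le\ell\le\min(m,d)$. Let $M(\xi)$ be the vector of all minors of $\xi$ of orders $0,\dots,\ell$, the minor of order zero being $1$. Write $\xi^\alpha$ for the rows of $\xi$.

Choose $1\le j\le\ell$, a set of $j-1$ rows, and a set of $j$ columns. Place a vector $e\in\mathbb R^d$ above the chosen rows and take the determinant of the chosen columns. The result has the form $e\cdot c(\xi)$, where the entries of $c(\xi)$ are zero or, up to sign, minors of order $j-1$. Each $\xi^\alpha\cdot c(\xi)$ is zero or, up to sign, a minor of order $j$, and every minor of order $j$ arises in this way. For $\theta\in C_c^1(\Omega\times\mathbb R^m)$ put
$$N_{\theta,c}(x,v,\xi)=\Big(\nabla_x\theta(x,v)+\sum_\alpha\theta_{v_\alpha}(x,v)\,\xi^\alpha\Big)\cdot c(\xi).$$
Then $|N_{\theta,c}|\le C\|\nabla\theta\|_\infty|M(\xi)|$.

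**Definition 3.1** $B^\ell$ is the set of $u\in B$ such that $M(\nabla u)\in L^1$ and $\int N_{\theta,c}(x,u,\nabla u)\,dx=0$ for all $\theta$ and $c$.

**Proposition 3.1** Let $p\ge\ell-1$, $u\in B$ and $M(\nabla u)\in L^1$. If the minors of $\nabla u$ of order less than $\ell$ lie in $L^{p/(p-1)}$, then $u\in B^\ell$. In particular $B^\ell=B$ when $p\ge\ell$.

*Proof.* The field $c(\nabla u)$ is divergence free. For smooth $u$ this is Piola's identity, and it extends by approximation because $p\ge\ell-1$. Since the field lies in $L^{p/(p-1)}$, it annihilates the gradient of the function $\theta(x,u(x))\in W_0^{1,p}$. Q.E.D.

The next statement is a form of the closure theorem for Cartesian maps [11, 17]. We include a proof.

**Proposition 3.2** Let $u\in B$, and let $\nu$ have the form (3.2) with arbitrary probability measures $\nu_x$. Suppose that $\int|M|\,d\nu<\infty$ and that $\int N_{\theta,c}\,d\nu=0$ for all $\theta$ and $c$. Then $u\in B^\ell$ and
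$$\int M\,d\nu_x=M(\nabla u(x))\quad\text{for almost every }x. \tag{3.3}$$

*Proof.* Put $\bar c(x)=\int c\,d\nu_x$ and $D_\alpha(x)=\int\xi^\alpha\cdot c(\xi)\,d\nu_x$. The hypothesis reads
$$\int_\Omega\Big(\nabla_x\theta(x,u)\cdot\bar c+\sum_\alpha\theta_{v_\alpha}(x,u)D_\alpha\Big)dx=0 .$$
Almost every $x_0$ is a Lebesgue point of all the $\bar c$ and $D_\alpha$, and is such that $(u(x_0+sy)-u(x_0))/s\to Ay$ in $L^1_{\rm loc}$ as $s\to0$, where $A=\nabla u(x_0)$. At such a point take
$$\theta(x,v)=s\,\theta^0\Big(\frac{x-x_0}s,\frac{v-u(x_0)}s\Big),\qquad\theta^0\in C_c^1(\mathbb R^d\times\mathbb R^m).$$
Dividing by $s^d$ and letting $s\to0$, we get
$$\int_{\mathbb R^d}\Big(\nabla_y\theta^0(y,Ay)\cdot\bar c(x_0)+\sum_\alpha\theta^0_{v_\alpha}(y,Ay)D_\alpha(x_0)\Big)dy=0 .$$
Choose $\theta^0(y,v)=\chi(y)\eta(v)v_\alpha$, where $\int\chi=1$ and $\eta=1$ near $A(\operatorname{supp}\chi)$. Integration by parts gives $D_\alpha(x_0)=A^\alpha\cdot\bar c(x_0)$.

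If (3.3) holds at $x_0$ for the minors of order $j-1$, then $\bar c(x_0)=c(A)$, so it holds for those of order $j$. It is trivial for order zero. This proves (3.3), and the hypothesis then says that $u\in B^\ell$. Q.E.D.

Take countably many $\theta$ whose span is dense in $C_c^1(\Omega\times\mathbb R^m)$ for the $C^1$ norm, for instance the dyadic tensor product cubic B-splines supported in that set. List the corresponding $N_{\theta,c}$ as $N_1,N_2,\dots$, multiplied by positive constants so that $|N_j|\le|M|$.

With $k=\lfloor(\log_2n)/(2d)\rfloor$, let $B_n$ consist of the $(w,z)\in V_k\times Z^n$ such that
$$\|\nabla w\|_p^p\le1+\frac1n\sum_{i=1}^n|\xi_i|^p, \tag{3.4}$$
$$\frac1n\sum_{i=1}^n|v_i-w(x_i)|\le\delta_n, \tag{3.5}$$
$$\Big|\frac1n\sum_{i=1}^nN_j(x_i,v_i,\xi_i)\Big|\le\delta_n,\qquad j=1,\dots,n. \tag{3.6}$$
There are $O(n)$ unknowns and $n+2$ constraints.

**Theorem 3.2** Let $g$ be a Lagrangian of the form $g(x,v,\xi)=G(x,v,M(\xi))$, where each $G(x,v,\cdot)$ is convex and lower semicontinuous with values in $(-\infty,\infty]$. Suppose that
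$$g\ge b\big(|\xi|^p+|M(\xi)|^q\big)-a$$
for some $a$, $b>0$ and $q>1$, and that $f$ is finite somewhere on $B^\ell$. Then the discretization (3.4)–(3.6) converges for $g$ over $B^\ell$.

*Proof.* Let $\psi=|\xi|^p+|M|^q$, and let $\mathcal P$ consist of the pairs with $u\in B^\ell$ that satisfy (3.2) and (3.3). Jensen's inequality gives (2.1) on $\mathcal P$. By Proposition 2.3 it suffices to prove faithfulness.

*Condition 1).* Let $u\in B^\ell$ with $\int\psi(Ju)\,dx<\infty$. Take $z_i=Ju(x_i)$, and take $w=w^k$ from (3.1). Almost surely, (3.4) holds for large $n$ by the strong law.

The function $\Lambda=\sum_j2^{j/2}|u-w^j|$ is integrable. The left side of (3.5) is at most $2^{-k/2}n^{-1}\sum_i\Lambda(x_i)$, which is almost surely $O(n^{-1/(4d)})$.

The functions $N_j(x,u,\nabla u)$ have integral zero and the common bound $|M(\nabla u)|\in L^q$. Hence Proposition 2.1 gives (3.6) for large $n$.

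*Condition 2).* Each $T\in\mathcal T_k$ has $|T|\ge cn^{-1/2}$. By Chernoff's bound, the probability that $T$ contains more than $2n|T|$ of the first $n$ nodes is at most $\exp(-c\sqrt n/3)$. There are $O(\sqrt n)$ simplices, so almost surely none is overfilled in this way for large $n$. An affine function $y$ satisfies $\sup_T|y|\le C|T|^{-1}\int_T|y|$. Hence
$$\frac1n\sum_{i=1}^n|y(x_i)|\le C\|y\|_{L^1} \tag{3.7}$$
for all continuous $y$ that are piecewise affine on $\mathcal T_k$.

Fix a countable set of functions $\varphi\in C(\bar\Omega;\mathbb R^m)$, dense in $L^1$. Almost surely the sample means of $|\bar u|$ are bounded, and Proposition 2.2 holds for all the Lagrangians $|v-\bar u(x)-\varphi(x)|$.

Now let $u_n=(w_n,z^n)\in B_n$ have bounded $\int\psi\,d[u_n]$. By (3.4), a subsequence of $w_n$ converges to some $u\in B$, weakly in $W^{1,p}$ and strongly in $L^1$. By (3.5) and (3.7), $\int|v|\,d[u_n]$ is bounded. So we may also assume $[u_n]\to\nu$, where the first marginal of $\nu$ is Lebesgue measure.

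Apply (3.7) to $w_n-\bar u$ minus the nodal interpolant of $\varphi$. These interpolants converge uniformly to $\varphi$, so (3.5) and Proposition 2.2 give
$$\int|v-\bar u(x)-\varphi(x)|\,d\nu\le C\|u-\bar u-\varphi\|_{L^1}.$$
Letting $\varphi\to u-\bar u$ in $L^1$, we find $\int|v-u(x)|\,d\nu=0$. Thus $\nu$ has the form (3.2).

Since $\int|M|^q\,d[u_n]$ is bounded, $|M|$ is $\nu$-integrable, and each continuous function $N_j$ is uniformly integrable with respect to the $[u_n]$. Hence (3.6) gives $\int N_j\,d\nu=0$. By linearity and density the same holds for all $N_{\theta,c}$. Proposition 3.2 shows that $(u,\nu)\in\mathcal P$. Q.E.D.

**Remark.** If $p>\ell$, the growth condition follows from $g\ge b|\xi|^p-a$, with $q=p/\ell$ and new constants. If $q$ is known, the proof allows the tolerance $\delta_n=n^{-\beta}$ for any $0<\beta<\min(1/8,(q-1)/4,1/(4d))$.

## 4. EXAMPLES

### I. Convex Integrands with Nonstandard Growth.

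Take $\ell=1$, so that $B^\ell=B$. Theorem 3.2 covers every Lagrangian that is convex in $\xi$, satisfies $g\ge b|\xi|^p-a$, and has $f$ finite somewhere on $B$. This includes variable exponent and double phase integrands, with none of the conditions (A1)–(A3) or (B) of [2]. Dependence on $u$ and the value $+\infty$ are allowed.

Loads are covered too. Up to a constant, a bounded linear functional is given on $B$ by $\int\sigma:\nabla u\,dx$ with $\sigma\in L^{p/(p-1)}$. For large $C$, adding $\sigma(x):\xi+C|\sigma(x)|^{p/(p-1)}$ to $g$ preserves all our hypotheses.

### II. Nonlinear Elasticity.

Take $d=m=\ell=3$. Let $g$ be polyconvex as in Theorem 3.2, with $g=\infty$ when $\det\xi\le0$, and with $f$ finite somewhere on $B$. Assume Ball's growth condition [3],
$$g\ge b\big(|\xi|^p+|\operatorname{cof}\xi|^s+|\det\xi|^t\big)-a,\qquad p\ge2,\quad s\ge\frac p{p-1},\quad t>1 .$$
By Proposition 3.1, every $u\in B$ of finite energy lies in $B^3$. Hence (3.4)–(3.6) converges over the whole class $B$. One need not know whether minimizers can be approximated in energy by smooth or piecewise affine deformations.

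### III. Calculus of Variations in One Variable.

Let $\Omega=(0,1)$ and $B=W_0^{1,p}(\Omega;\mathbb R^m)$. Arrange the first $n$ nodes in increasing order as $t_1<\dots<t_n$. We minimize
$$f_n=\frac1n\sum_{i=1}^ng\big(t_i,\ v_i,\ n(y_i-y_{i-1})\big)\quad\text{subject to}\quad y_0=0,\quad|y_n|\le\delta_n,\quad|v_i-y_{i-1}|\le\delta_n. \tag{4.1}$$
The mapping $p_n$ gives the polygon with values $y_i-(i/n)y_n$ at the points $i/n$. With $t_i=(i-1)/n$ and $\delta_n=0$, this would be exactly the method of [7, Theorem 4.1]. The two changes make Daniel's assumptions (iv) and (v), and the continuity of $g$, unnecessary.

**Theorem 4.1** The discretization (4.1) converges over $B$ for every Lagrangian that is convex in $\xi$, satisfies $g\ge b|\xi|^p-a$ with $b>0$ and $p>1$, and has $f$ finite somewhere on $B$.

*Proof.* We check faithfulness with $\psi=|\xi|^p$ and $\mathcal P$ the set of limit pairs. For $u\in B$ put
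$$S_n(t)=\frac1n\sum_{t_i\le t}u'(t_i).$$
Apply Proposition 2.1 to the components of $u'1_{[0,j/n]}$ and to the functions $|u'|1_{[(j-1)/n,j/n]}$, $j\le n$. The latter have integrals at most $\|u'\|_pn^{1/p-1}$. We obtain $\sup_t|S_n(t)-u(t)|=o(\delta_n)$ almost surely.

Take $y_i=S_n(t_i)$ and $v_i=u(t_i)$. Then $n(y_i-y_{i-1})=u'(t_i)$, and $y_{i-1}$ is the left limit of $S_n$ at $t_i$. So the constraints hold for large $n$, which is condition 1).

For condition 2), put $\xi_i=n(y_i-y_{i-1})$ and suppose that $n^{-1}\sum|\xi_i|^p$ is bounded. The polygons $w_n$ are bounded in $B$, so a subsequence yields a limit pair $(u,\nu)$. Almost surely $\max_i|t_i-i/n|\to0$, and also $\max_i|\xi_i|/n\to0$. Hence, for $t\in((i-1)/n,i/n)$, the points $(t_i,v_i,\xi_i)$ and $(t,w_n(t),w_n'(t))$ differ by an amount tending to zero uniformly. Thus the measures of the nodal data also converge to $\nu$.

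Jensen's inequality and Proposition 2.3 complete the proof. Q.E.D.

### IV. Deterministic Nodes.

Let $\mathcal L$ be the class of $g\in C^\infty([0,1]\times\mathbb R^2)$ such that $g_{\xi\xi}>0$ and $g\ge b|\xi|^{4/3}$ for some $b>0$. We minimize over $W_0^{1,4/3}(0,1)$. These Lagrangians satisfy Daniel's assumptions (i)–(iii), and Theorem 4.1 applies to all of them.

**Definition 4.1** A *deterministic nodal method* assigns to each $n$ and $g\in\mathcal L$ an output and a finite set $X_n(g)\subset[0,1]$. Any $\tilde g\in\mathcal L$ that agrees with $g$ in a neighborhood of $X_n(g)\times\mathbb R^2$ must receive the same $n$th output.

Such a method may choose its nodes and their number adaptively. It may use $g$ and all its derivatives at those nodes, for all $(v,\xi)$, and may do unlimited computation.

**Theorem 4.2** No deterministic nodal method produces numbers converging to $\min f$ for every $g\in\mathcal L$. None produces continuous functions whose uniform distance from the set of minimizers tends to zero for every $g\in\mathcal L$.

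*Proof.* We combine Manià's example [16] with a diagonal argument of the kind used for the solvability complexity index [12].

*Step 1.* Let $\phi(t)=t(1-t)$, $u_*=\phi^{1/3}\in W_0^{1,4/3}$, and
$$g^0=(v^3-\phi)^2(1+K\xi^6)+\epsilon(1+\xi^2)^{2/3},\qquad Q(u)=\int_0^1(u^3-\phi)^2\,dt .$$
We write $f^k$ for the functional of a Lagrangian $g^k$. Choose $\epsilon>0$ so small that $f^0(u_*)<1/100$ and $f^0(0)\le1$. Neither value depends on $K$.

Let $u$ be Lipschitz with zero boundary values, and suppose $|u|>u_*/2$ somewhere. By symmetry we may assume that this happens in $(0,1/2]$. Since $|u|<u_*/2$ for small $t>0$, there is a first $\tau\in(0,1/2]$ with $|u(\tau)|=u_*(\tau)/2$. On $(0,\tau)$ we have $|u^3-\phi|\ge7t/16$. By Hölder's inequality,
$$\tfrac12(\tau/2)^{1/3}\le|u(\tau)|\le\Big(\int_0^\tau t^2|u'|^6dt\Big)^{1/6}\Big(\tfrac53\tau^{3/5}\Big)^{5/6}.$$
Hence $f^0(u)\ge cK$ with an absolute constant $c>0$. Fix $K>1/c$. Then every Lipschitz $u$ with $f^0(u)\le1$ has $|u|\le u_*/2$, and so
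$$Q(u)\ge\frac{49}{64}\int_0^1\phi^2\,dt=\frac{49}{1920}>\frac1{40}. \tag{4.2}$$

*Step 2.* Suppose a method of either kind exists. Let $A_n(g)$ be its output in the first case, and $Q$ of its output in the second. If $g\in\mathcal L$ and $g\ge g^0$, then $Q\le f$. In both cases, therefore,
$$\inf\{Q(u):u\text{ minimizes }f\}\le\liminf A_n(g)\le\limsup A_n(g)\le\min f. \tag{4.3}$$

We construct $g^0\le g^1\le\cdots$ in $\mathcal L$, integers $n_k$, and finite sets $F_k$, starting from $n_0=0$ and $F_0=\emptyset$. At every stage we keep $f^k(u_*)<1/100$ and $f^k(0)\le1$.

Given $g^{k-1}$ and $F_{k-1}$, let $\omega_k\ge0$ be smooth, convex and Lipschitz, and zero exactly on $[-k,k]$. Let $a_1\le a_2\le\cdots$ be smooth nonnegative functions of $t$, each zero near $F_{k-1}$, that tend to infinity off $F_{k-1}$.

We claim that for large $j$ every minimizer for $g^{k-1}+a_j(t)\omega_k(\xi)$ has $Q>1/40$. These minimizers have energy at most $1$. Any sequence of them with $j\to\infty$ thus has a subsequence converging weakly and uniformly to some $u$. By weak lower semicontinuity,
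$$f^0(u)+\int_0^1a_i\,\omega_k(u')\,dt\le1\quad\text{for every }i .$$
Hence $|u'|\le k$ and $f^0(u)\le1$, and (4.2) proves the claim.

Fix such a $j$ and put $\tilde g^k=g^{k-1}+a_j\omega_k$. By (4.3) there is $n_k>n_{k-1}$ with $A_{n_k}(\tilde g^k)>1/50$. Let $X=X_{n_k}(\tilde g^k)$, and set
$$F_k=F_{k-1}\cup X,\qquad g^k=g^{k-1}+\chi(t)a_j(t)\omega_k(\xi).$$
Here $\chi$ is smooth, $0\le\chi\le1$, and $\chi=1$ near $X$. Since $\omega_k(u_*')$ is integrable, the support of $\chi$ can be taken so small that $f^k(u_*)<1/100$.

*Step 3.* Let $g=\lim g^k$. The $k$th added term vanishes for $|\xi|\le k$, so the sum is locally finite and $g\in\mathcal L$. By monotone convergence, $\min f\le f(u_*)\le1/100$.

Every term added after stage $k$ vanishes for $t$ near $F_k$. By local finiteness, $g$ agrees with $\tilde g^k$ in a neighborhood of $X_{n_k}(\tilde g^k)\times\mathbb R^2$. Hence $A_{n_k}(g)>1/50$ for all $k$, contradicting (4.3). Q.E.D.

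### V. Lower Semicontinuity Alone.

Finally, ordinary lower semicontinuity cannot replace our convexity and closedness hypotheses, however the samples are used.

**Theorem 4.3** For each Lagrangian $g$ on $(0,1)\times\mathbb R^2$, let $A_n(g)$ be a random variable determined by $x_1,\dots,x_n$ and the functions $g(x_i,\cdot,\cdot)$. Then there is a Lagrangian $g\ge(|\xi|-1)^2$, with $f(0)=1$ and $f$ weakly lower semicontinuous on $W_0^{1,2}(0,1)$, for which $A_n(g)$ does not converge in probability to $\min f$.

*Proof.* Suppose the contrary. To *pin* an open set $U$ to a continuous function $s$ will mean to redefine $g(t,v,\xi)=\infty$ for $t\in U$, $v\notin\{0,s(t)\}$. We start from $(|\xi|-1)^2$ and proceed in stages. All the pinned sets together will have measure less than $1/10$.

Before stage $k$, a finite union $P$ of open intervals has been pinned to piecewise linear functions. Choose an open dense subset $U$ of $(0,1)\setminus\bar P$, of small measure, and pin it to $s_k$. For odd $k$ take $s_k=0$. For even $k$ take a piecewise linear $s_k\in W_0^{1,2}$ that vanishes on $P$ and has slope $\pm1$ elsewhere. Call the resulting Lagrangian $g^k$.

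By continuity and the density of $U$, only finitely many functions have finite energy for $g^k$. Its functional is therefore weakly lower semicontinuous. The minimum is at least $9/10$ for odd $k$ and at most $1/10$ for even $k$. Choose $n_k>n_{k-1}$ so that $A_{n_k}(g^k)$ is within $1/10$ of this minimum with probability greater than $9/10$.

Now release all but finitely many components of $U$. Do this so that the released measure is less than $1/(20n_k)$, and so that every point of $(0,1)\setminus\bar P$ is within $1/k$ of a retained component. We require the sets pinned at all later stages to have total measure less than $1/(20n_k)$.

Let $g$ carry all the retained pins. It differs from $g^k$ only for $t$ in a set of measure less than $1/(10n_k)$. Hence $A_{n_k}(g)=A_{n_k}(g^k)$ with probability greater than $9/10$. Comparing odd and even $k$, we see that $A_n(g)$ does not converge in probability to a constant.

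It remains to check that $f$ is weakly lower semicontinuous. By the odd stages, a function $u$ of finite energy vanishes almost everywhere outside the retained intervals. On each retained interval there are finitely many possibilities for $u$, all with $|u'|\le1$. These functions therefore form a relatively compact set for the norm of $W_0^{1,2}$. On this set weak convergence implies norm convergence, and Fatou's lemma gives lower semicontinuity. This contradicts our supposition. Q.E.D.
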